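# Ratio tests for a change point under arbitrary Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a test for a change in the mean whose level is guaranteed at every sample size for all Gaussian errors with stationary increments. The covariance is unknown and unrestricted. For every covariance, the test detects a change at an unknown time once it exceeds a multiple of $\sqrt{\log n}$ times the standard error of an oracle, up to a polynomially small remainder. The oracle knows the covariance and the time of the change, and uses a window shorter by a logarithmic factor. The factor $\sqrt{\log n}$ cannot be improved. Under weak dependence the same test attains the detection boundary for independent observations with known variance, including its constant. We also show that validity for all covariances raises the smallest change detectable at level $\alpha$ from order $(\log(1/\alpha)/n)^{1/2}$ to order $\log(1/\alpha)/n^{1/2}$.

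## 1. Introduction

A shift in the level of a time series is easily confused with serial dependence. We consider the model
$$X_k=\mu_k+\epsilon_k,\qquad 1\le k\le n,$$
and test $H_0:\mu_1=\dots=\mu_n$ against
$$H_A:\quad \mu_1=\dots=\mu_{k^*}\ne\mu_{k^*+1}=\dots=\mu_n\quad\text{for some }1\le k^*<n.$$
Write $\Delta=\mu_{k^*+1}-\mu_{k^*}$ and $h=\min(k^*,n-k^*)$.

Horváth, Horváth and Hušková [6] avoided estimating the long-run variance by dividing one CUSUM functional by another. Their tests are asymptotically valid for each fixed error sequence obeying the functional central limit theorem. The self-normalized test of Shao and Zhang [12] and the multiscale method of Dette, Eckle and Vetter [4] also rest on asymptotics under weak dependence. Such approximations deteriorate as the dependence grows. In Table 1 of [6], a nominal 5% test has size 26.5% for $n=200$ and AR(1) errors with parameter 0.8. Preinerstorfer and Pötscher [10] showed that severe size or power failures are typical of autocorrelation robust tests.

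Three results are closest to ours. Pötscher and Preinerstorfer [9] gave conditions under which, for a given regression design, some critical value controls the size over all stationary Gaussian errors. Their theorem concerns size and gives no detection rate. Keshavarz, Scott and Nguyen [8] obtained detection rates for classes of Gaussian processes whose covariance is known or suitably estimated. Verzelen et al. [13] found the exact detection boundary for independent errors with known variance.

We show that guaranteed size and nearly optimal power are compatible without any restriction on the covariance. We assume only that
$$\{\epsilon_k\}\text{ is centered Gaussian, }\ \zeta_k=\epsilon_{k+1}-\epsilon_k\text{ is stationary, and }s^2=E\zeta_0^2>0. \tag{1.1}$$
The law of the errors may depend on $n$. Condition (1.1) allows every nonconstant stationary Gaussian sequence, with or without a spectral density, and it allows random walks. Our benchmark is
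$$\tau_m^2=\operatorname{Var}(\zeta_0\mid\zeta_j,\ 1\le|j|\le m).$$
This is the variance of the best linear unbiased estimator of $\Delta$ from $X_{k^*-m},\dots,X_{k^*+m+1}$ when both $k^*$ and the covariance are known.

Our first statistic estimates $\Delta$ separately in many frequency bands. Let $D_t=X_{t+1}-X_t$ and $0<\alpha<1$. For integers $L,k$ with
$$L\ge5\log(n/\alpha),\qquad 6L\le k\le n/2, \tag{1.2}$$
put $B=\lfloor k/(6L)\rfloor$ and $N=3L$. Let $K$ be the probability density on $[-\pi,\pi]$ proportional to
$$K_0(\lambda)=\left(\frac{\sin(3B\lambda/2)}{3B\sin(\lambda/2)}\right)^{2L}.$$
For $1\le\ell\le B$ let $I_\ell=[(\ell-1)\pi/B,\ell\pi/B]$ and
$$g_{\ell,t}=\frac B\pi\int_{I_\ell}\cos(t\lambda)\,d\lambda\int_{-\pi}^{\pi}K(\lambda)\cos(t\lambda)\,d\lambda,\qquad Y_{\ell,j}=\sum_tg_{\ell,t}D_{k+jB+t},\quad |j|\le N.$$
Since $g_{\ell,t}=0$ for $|t|>L(3B-1)$, only observed values are used. Set
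$$r=e^{-L}\max_{1\le t<k}|D_t|,\qquad S_\ell^2=r^2+\frac1{N+1}\sum_{|j|\le N}Y_{\ell,j}^2,\qquad Z_{L,k}=\frac{\big|\sum_\ell Y_{\ell,0}S_\ell^{-2}\big|}{\big(\sum_\ell S_\ell^{-2}\big)^{1/2}}.$$
Let $Z_n$ be the maximum of $Z_{L,k}/\sqrt L$ over all pairs in (1.2), for the sample and for the sample in reverse order. An empty maximum is zero.

**Theorem 1.1.** *Assume (1.1).*

*(i) Under $H_0$, $P\{Z_n>5\}\le\alpha/n$ for every $n$.*

*(ii) There is an absolute constant $C$ with the following property. Assume $H_A$, let $0<\beta<1$, and let $L\ge5\log(n/\alpha)$ and $1\le m\le h/(CL)$ be integers. If*
$$|\Delta|\ge C\sqrt{L/\beta}\,\big(\tau_m+e^{-L/2}s\big), \tag{1.3}$$
*then $P\{Z_n>5\}\ge1-\beta-\alpha/n$.*

The test does not depend on the $L$ and $m$ in (1.3). The remainder $e^{-L/2}s$ is at most $n^{-5/2}s$. It is also at most $\tau_m$ if the covariance matrix of $\zeta_{-m},\dots,\zeta_m$ has condition number at most $e^L$. So for polynomially bounded condition numbers the test detects changes of order $\sqrt{\log n}\,\tau_m$, with $m$ of order $h/\log n$. We show in Section 2 that $\sqrt{\log n}$ cannot be reduced, even when the covariance is known.

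Weighting frequency bands by estimated precisions goes back to Hannan [5]. Here the weights need not be consistent, and they may be strongly dependent on the quantities they weight. Lemma 3.2 shows that the weighted sum is nevertheless sub-Gaussian after normalization.

A second statistic removes the logarithmic losses in the classical models. For integers $a\ge0$ and $1\le u<v$ with $a+2v\le n$, define
$$T(a;u,v)=\sum_{j=a+1}^{a+u}X_j-\frac uv\sum_{j=a+1}^{a+v}X_j,\qquad R(a;u,v)=\frac{|T(a;u,v)|}{\big(N^{-1}\sum_{j=1}^NT(a+jv;u,v)^2\big)^{1/2}},$$
where now $N=\lfloor(n-a)/v\rfloor-1$ and $0/0=0$. As in [6], this is a ratio of CUSUM functionals from disjoint parts of the sample. Let $q_N(x)=1$ for $x<1$, $q_N(\infty)=0$, and
$$q_N(x)=x\left(\frac{N+1}{N+x^2}\right)^{(N+1)/2},\qquad x\ge1.$$
We use two families of triples $(a;u,v)$.

(A) The triples $(k-m;m,2m)$, where $m\in\{1,2,4,\dots\}$, $m\le n/6$, and $k$ is a multiple of $\lceil m/2\rceil$ with $m\le k\le n/2$. Each has weight $(m/n)^2$.

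(B) The triples $(0;u,\lfloor\sqrt{nu}\rfloor)$ with $1\le u\le n/4$, where $u=\lfloor e^{t_i}\rfloor$ or $u=\lfloor ne^{-t_i}\rfloor$, and $t_i=i/\log i$, $i\ge3$. Each has weight $1/(5i\log^2i)$.

Let $p_n$ be the minimum of $2q_N(R)/\text{weight}$ over both families and both orders of the sample, with $p_n=1$ if there are no triples. This is a weighted Bonferroni scan (cf. Walther and Perry [14]). Put
$$V(m)=\operatorname{Var}\Big(\sum_{j=1}^m\epsilon_j-\sum_{j=m+1}^{2m}\epsilon_j\Big).$$

**Theorem 1.2.** *Assume (1.1).*

*(i) Under $H_0$, $P\{p_n\le\alpha\}\le\alpha$ for all $n$ and $\alpha$.*

*(ii) Assume $H_A$, and let $m\le\min(h,n/6)$ be a power of 2. Then $P\{p_n\le\alpha\}\ge1-\beta$ whenever*
$$|\Delta|>C_\alpha\,m^{-1}\big(V(m)\log(n/m)/\beta\big)^{1/2},$$
*where $C_\alpha$ depends only on $\alpha$.*

The test that rejects when $Z_n>5$ or $p_n\le\alpha(1-1/n)$ therefore has level $\alpha$ and inherits the power of both statistics.

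**Theorem 1.3.** *Let $\epsilon_k=\sum_{i\ge0}a_i\xi_{k-i}$ be a fixed linear process with $\sum|a_i|<\infty$ and $\sigma=|\sum a_i|>0$, where the $\xi_i$ are i.i.d. with mean 0, variance 1 and a finite fourth moment. Put $\Lambda_n=\log\log(e+\min(h,n/h))$. If $H_A$ holds and, for some $\eta>0$,*
$$\sqrt h\,|\Delta|/\sigma-(1+\eta)\sqrt{2\Lambda_n}\to\infty,$$
*then $p_n\to0$ in probability.*

When $h$ is of order $n$, this is the condition $\sqrt n|\Delta|\to\infty$ of [6]. The constant 2 is optimal. Indeed, let the errors be independent standard normal and let $0<c<2/3$. By Proposition 1 of [13], for any tests the sum of the size and the largest type II error over changes with
$$\Delta^2k^*(n-k^*)/n\ge2(1-c)(1-n^{-1/2})\log\log n$$
is at least $1-o(1)$.

Validity for all covariances does have a cost, which appears at small levels.

**Theorem 1.4.** *Let $H_A$ hold with independent standard normal errors, and let $\alpha\le1/e$.*

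*(i) Any test that has level $\alpha$ for all stationary Gaussian errors has power at most*
$$\frac{\pi\sqrt n\,|\Delta|/2+\log2}{\log(1/\alpha)}.$$

*(ii) For $0<\delta<1/2$ and $0<\beta<1$ there is $C=C(\delta,\beta)$ such that $P\{p_n\le\alpha\}\ge1-\beta$ whenever $h\ge\delta n$, $n\ge C\log(1/\alpha)$ and $\sqrt n|\Delta|\ge C\log(1/\alpha)$.*

If the errors were known to be independent standard normal, order $\sqrt{\log(1/\alpha)}$ would suffice.

**Remark 1.1.** An oracle that uses the whole sample cannot be matched in Theorem 1.1. Let $\zeta_t$ have period $n-1$, and let $\zeta_1,\dots,\zeta_{n-1}$ be independent standard normal variables centered at their sample mean. Take $\epsilon_1=\mu_1=0$. Then $X_n-X_1=\Delta$, so the oracle makes no error.

Now draw $\Delta$ from $N(0,1)$ and, independently, $k^*$ uniformly from the $J$ integers in $[n/4,3n/4]$. Compare this with the null model whose increments are $\zeta_t+\xi/(n-1)$, where $\xi$ is an independent standard normal variable. In both models $\sum D_t$ is standard normal. Given $\sum D_t=x$, their $\chi^2$ divergence is at most $e^{x^2}/J\to0$. Hence any test with level $\alpha$ under (1.1) has average power at most $\alpha+o(1)$.

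We do not know whether shortening the oracle's window by a constant factor would suffice. We have also not optimized the constant in Theorem 1.1(ii), which is large.

## 2. Applications

Our first example is the autoregression $\epsilon_k=\rho\epsilon_{k-1}+\xi_k$ studied in [6], with independent standard normal $\xi_k$. We allow $0\le\rho\le1$, taking the stationary solution for $\rho<1$ and a random walk for $\rho=1$. Let $h\ge\delta n$, where $0<\delta<1/2$. We have $V(1)\le2$ and $V(m)\le2m/(1-\rho)^2$. Theorem 1.2, with $m=1$ or with $m$ of order $n$, gives power $1-\beta$ as soon as
$$|\Delta|\ge C(\alpha,\beta,\delta)\,d_n(\rho),\qquad d_n(\rho)=\min\left\{\sqrt{\log n},\ \frac1{(1-\rho)\sqrt n}\right\}.$$

This rate is optimal uniformly in $\rho$, even if $\rho$ is known. To see this, let $\mu_1=0$ and $|\Delta|\le cd_n(\rho)$ with $c<1$. The variables $X_k-\rho X_{k-1}$, $k\ge2$, are independent with variance 1, and they are independent of $X_1$. Their mean vector is $\rho\Delta$ in coordinate $k^*+1$, plus a vector of norm at most $c$. Removing the latter changes the law by at most $c$ in total variation. If $k^*$ is uniform on its $J$ possible values, the $\chi^2$ divergence of the remaining mixture from $H_0$ is at most $n^{c^2}/J\to0$. The average power of any level $\alpha$ test is thus at most $\alpha+c+o(1)$. For $\rho=1$ we have $\tau_m=1$ for all $m$, so the factor $\sqrt{\log n}$ in Theorem 1.1 is necessary.

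In the second example $\epsilon_k=G(k/n)$, where $G$ is a stationary Gaussian process with spectral density $O((1+|\omega|)^{-2\nu-1})$, $\nu>0$. Fix an integer $m>\nu/2$. Apply to the increments the filter whose transfer function is $(1-\cos\lambda)^m$, scaled to have constant term 1. This gives
$$\tau_m^2\le C\int\min(1,|\omega|/n)^{4m+2}(1+|\omega|)^{-2\nu-1}d\omega=O(n^{-2\nu}).$$
Theorem 1.1 with $L=\lceil(5+2\nu)\log(n/\alpha)\rceil$ shows that changes of order $n^{-\nu}\sqrt{\log n}$ are detected when $h\ge C\log n$. This is the rate proved in Theorem 3.1 of [8] for the likelihood ratio test with known covariance. Our test needs neither $\nu$ nor a covariance model.

Finally we consider non-Gaussian errors. Some restriction is unavoidable here. Add to i.i.d. errors an independent square wave with values $\pm\Delta/2$, period $2n$ and uniform phase. The result is stationary, yet with probability $1-1/n$ it is a sample from $H_A$. For linear processes it is enough to restrict the innovations and leave the coefficients free.

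**Theorem 2.1.** *Let $\zeta_k=\sum_{i\in\mathbb Z}a_i\xi_{k-i}$ with $\sum a_i^2<\infty$, where the $\xi_i$ are i.i.d. and $Ee^{t\xi_0}\le e^{t^2/2}$ for all $t$. Assume that for some $\kappa\ge1$ their characteristic function satisfies*
$$\int|\varphi(t)|^pdt\le\kappa\sqrt{2\pi/p}\qquad\text{for all }p\ge1. \tag{2.1}$$
*If $q_N$ is replaced with*
$$q_N^*(x)=\min\Big\{1,\ 2^{1/4}\big(1+x^2/(4\kappa^2N)\big)^{-N/4}\Big\},$$
*then both parts of Theorem 1.2 hold, with $C_\alpha$ depending also on $\kappa$.*

Such a $\kappa$ exists whenever $\varphi$ is integrable. In that case $|\varphi(t)|\le e^{-ct^2}$ on $[-1,1]$, and $|\varphi|$ is bounded away from 1 elsewhere.

## 3. Proofs

Let $(Y_j)$ be a centered Gaussian vector. For $\theta\ge0$ let $U_j=\sqrt\theta\,Y_j+G_j$, where the $G_j$ are independent standard normal variables, independent of $Y$. By Bayes' formula, the law of $Y$ reweighted by $\exp(-\theta\sum_{j\in J}Y_j^2/2)$ is its conditional law given $U_j=0$, $j\in J$. The reweighted law is therefore centered Gaussian with covariance $\operatorname{Cov}(Y\mid U_j,j\in J)$.

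The first lemma says that the Chernoff bound for Student's law survives arbitrary stationary dependence. Bakirov and Székely [1] proved a sharp comparison with Student's law for independent variables with unequal variances. Ibragimov and Müller [7] used that comparison for robust inference.

**Lemma 3.1.** *If $Y_0,\dots,Y_N$ is centered, stationary and Gaussian, then*
$$P\Big\{Y_0^2>\frac{x^2}N\sum_{j=1}^NY_j^2\Big\}\le q_N(x).$$

*Proof.* Let $x>1$. The event is open, so by adding small independent noise and passing to the limit we may assume that the covariance is nonsingular. Let $\Gamma$ be the covariance of $Y=(Y_1,\dots,Y_N)$, and put
$$\psi(\theta)=\theta\operatorname{Var}(Y_0\mid U_1,\dots,U_N).$$
This function is continuous, vanishes at 0, and is at least $\theta\operatorname{Var}(Y_0\mid Y)$. Hence it takes every positive value. By stationarity,
$$\operatorname{Var}(U_j\mid U_{j+1},\dots,U_N)=\operatorname{Var}(U_0\mid U_1,\dots,U_{N-j})\ge1+\psi(\theta).$$
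Multiplying over $1\le j\le N$ gives
$$\det(I+\theta\Gamma)\ge(1+\psi(\theta))^N. \tag{3.1}$$
Let $z=x^2/N$ and choose $\theta$ with $\psi=\psi(\theta)=(x^2-1)/(N+1)<z$. After reweighting by $e^{-\theta|Y|^2/2}$, the variable $Y_0$ has variance $\psi/\theta$. The probability is thus at most
$$E\exp\{\theta(Y_0^2/z-|Y|^2)/2\}=\frac{\det(I+\theta\Gamma)^{-1/2}}{(1-\psi/z)^{1/2}}\le\frac{(1+\psi)^{-N/2}}{(1-\psi/z)^{1/2}}=q_N(x).\qquad\square$$

The next lemma is the main tool. Its conclusion has the form of the basic condition in the theory of self-normalized processes of de la Peña, Klass and Lai [3]. Here it is derived from stationarity.

**Lemma 3.2.** *Let $Y_{-N},\dots,Y_N$ be centered, stationary and Gaussian. Put $M=(N+1)^{-1}\sum_{|j|\le N}Y_j^2$ and $S^2=b^2+M$, where $b>0$ is a constant. Then for all real $\lambda$,*
$$E\exp\{(\lambda Y_0-\lambda^2)/S^2\}\le1.$$

*Proof.* Let $E_\theta$ denote expectation after reweighting by $\exp(-\theta\sum_{|j|\le N}Y_j^2/2)$. For $0\le j\le N$,
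$$E_\theta Y_0^2=\operatorname{Var}(Y_0\mid U_{-N},\dots,U_N)\le\operatorname{Var}(Y_0\mid U_{-j},\dots,U_{N-j})=\operatorname{Var}(Y_j\mid U_0,\dots,U_N).$$
Let $\Gamma$ be the full covariance matrix and $\Gamma_0$ that of $Y_0,\dots,Y_N$. Summing over $j$ and using the interlacing of eigenvalues, we get
$$(N+1)E_\theta Y_0^2\le\operatorname{tr}\Gamma_0(I+\theta\Gamma_0)^{-1}\le\operatorname{tr}\Gamma(I+\theta\Gamma)^{-1}=(N+1)E_\theta M.$$
Since $Y_0$ remains centered normal, Jensen's inequality gives $E_\theta Y_0^{2p}\le(2p-1)!!\,E_\theta M^p$ for integers $p\ge1$. Remove the normalizing constant and integrate over $\theta$. It follows that
$$E[Y_0^{2p}f(M)]\le(2p-1)!!\,E[M^pf(M)] \tag{3.2}$$
whenever $f$ is the Laplace transform of a positive measure on $[0,\infty)$.

Let $y=\lambda^2/S^2$. The function
$$f(M)=\frac y{1+y}S^{-2p}=\frac{\lambda^2}{(\lambda^2+b^2+M)(b^2+M)^p}$$
is a product of such transforms, so (3.2) applies to it. Also $e^{-y}\le1/(1+y)$, and $e^{-y}y^p\le p!\,y/(1+y)$ for $p\ge1$. By the symmetry $Y\mapsto-Y$,
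$$\begin{aligned}Ee^{\lambda Y_0/S^2-y}&=Ee^{-y}+\sum_{p\ge1}\frac{E[e^{-y}y^pY_0^{2p}S^{-2p}]}{(2p)!}\\&\le E\frac1{1+y}+\sum_{p\ge1}\frac{p!\,(2p-1)!!}{(2p)!}\,E\frac y{1+y}.\end{aligned}$$
The coefficients in the last sum are $2^{-p}$, so the right side equals 1. $\square$

Fix $L,k$ satisfying (1.2). Then
$$L\ge30,\qquad 12LB\le n\le e^{L/5}.$$
The filter $g_\ell$ satisfies
$$g_{\ell,0}=1,\qquad g_{\ell,jB}=0\quad(j\ne0), \tag{3.3}$$
and its transfer function is $H_\ell(\lambda)=B\int_{|\omega|\in I_\ell}K(\lambda-\omega)\,d\omega$.

The function $K_0$ is a nonnegative trigonometric polynomial with at most $n$ terms, and $K_0(0)=1$. Hence $\int K_0\ge2\pi/n$. Moreover $K_0\le9^{-L}$ for $\pi/B\le|\lambda|\le\pi$. With
$$J_\ell=\{\lambda\in(-\pi,\pi]:(\ell-2)\pi/B<|\lambda|<(\ell+1)\pi/B\},$$
we obtain
$$0\le H_\ell\le B,\qquad H_\ell\le Bn9^{-L}\text{ outside }J_\ell. \tag{3.4}$$
No frequency belongs to more than three of the $J_\ell$. Sets whose indices differ by at least 3 are disjoint.

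**Lemma 3.3.** *Assume (1.1), and let $b\ge0$ be a constant. Compute $Y_{\ell,j}$ and $r$ from $\zeta_t$ in place of $D_t$. Put*
$$M_\ell=\frac1{N+1}\sum_{|j|\le N}Y_{\ell,j}^2,\qquad\tilde S_\ell^2=r^2+b^2+M_\ell,\qquad\tilde W=\sum_\ell\tilde S_\ell^{-2}.$$
*Then*
$$P\Big\{\Big|\sum_\ell Y_{\ell,0}\tilde S_\ell^{-2}\Big|>5(L\tilde W)^{1/2}\Big\}\le2e^{-L/2}.$$

*Proof.* Let $Y^\circ_{\ell,j}$ be obtained by restricting the spectral representation of $Y_{\ell,j}$ to $J_\ell$. For each $\ell$ this is a real stationary Gaussian sequence in $j$. Within each residue class of $\ell$ modulo 3, these sequences are independent.

By (3.4), the standard deviations of $Y^\circ_{\ell,j}$ and $Y_{\ell,j}-Y^\circ_{\ell,j}$ are at most $sB$ and $sBn9^{-L}$. There are at most $n$ pairs $(\ell,j)$, and $n/B\ge\sqrt{2L}$. We also have $P\{|\zeta_1|<se^{-L/2}\}\le e^{-L/2}$. Thus, outside an event of probability at most $e^{-L/2}+3ne^{-L}$,
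$$|Y^\circ_{\ell,j}|\le sn,\qquad|Y_{\ell,j}-Y^\circ_{\ell,j}|\le sn^29^{-L},\qquad se^{-3L/2}\le r\le s \tag{3.5}$$
for all $\ell,j$. Since $n^3e^{3L/2}\le e^{2.1L}<9^L$, the second bound is at most $r/n$.

Next we replace $r$ by a constant. For $r^\circ$ in the grid $\{se^{-i/n}:0\le i\le2nL\}$, define $S^\circ_\ell$ like $\tilde S_\ell$, using $r^\circ$ and $Y^\circ$. Put
$$A^\circ=\sum_\ell Y^\circ_{\ell,0}(S^\circ_\ell)^{-2},\qquad W^\circ=\sum_\ell(S^\circ_\ell)^{-2}.$$
Lemma 3.2, independence within the three classes, and Hölder's inequality across them give
$$E\exp\{(\lambda A^\circ-\lambda^2W^\circ)/3\}\le1. \tag{3.6}$$

Let $s'=\max(s,b)$. On (3.5) we have $s'e^{-3L}\le(W^\circ)^{-1/2}\le s'e^L$. So the set $\{\pm2^is'\sqrt L:|i|\le5L\}$ contains a $\lambda$ with the sign of $A^\circ$ such that
$$4/3\le|\lambda|(W^\circ/L)^{1/2}\le8/3.$$
If $|A^\circ|>4(LW^\circ)^{1/2}$, this $\lambda$ satisfies $\lambda A^\circ-\lambda^2W^\circ>32L/9$. There are at most $2n^3$ pairs $(r^\circ,\lambda)$. By (3.6), outside a further event of probability at most $2n^3e^{-32L/27}$,
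$$|A^\circ|\le4(LW^\circ)^{1/2}\quad\text{for every }r^\circ\text{ in the grid}. \tag{3.7}$$
The excluded probabilities add up to at most $2e^{-L/2}$.

Assume (3.5) and (3.7), and choose $r^\circ$ with $|r-r^\circ|\le r/n$. The triangle inequality gives $|S^\circ_\ell-\tilde S_\ell|\le2r/n\le2\tilde S_\ell/n$. Hence
$$|(S^\circ_\ell/\tilde S_\ell)^2-1|\le6/n,\qquad(W^\circ)^{1/2}\le\tilde W^{1/2}/(1-2/n).$$
Using $|Y^\circ_{\ell,0}|\le\sqrt{N+1}\,S^\circ_\ell$ and $(N+1)B\le n$, we conclude that
$$\begin{aligned}\Big|\sum_\ell\frac{Y_{\ell,0}}{\tilde S_\ell^2}\Big|&\le|A^\circ|+\frac{6\sqrt{N+1}}n\sum_\ell\frac1{S^\circ_\ell}+\frac1n\sum_\ell\frac1{\tilde S_\ell}\\&\le\left(\frac{4\sqrt L+6n^{-1/2}}{1-2/n}+n^{-1/2}\right)\tilde W^{1/2}\le5(L\tilde W)^{1/2}.\qquad\square\end{aligned}$$

*Proof of Theorem 1.1.* Reversing the sample preserves the law of the error increments and replaces $k^*$ with $n-k^*$. If (1.2) has no solutions, (i) is trivial. Otherwise $n\ge360$, and Lemma 3.3 with $b=0$ gives
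$$P\{Z_n>5\}\le2n\sum_{L\ge5\log(n/\alpha)}e^{-L/2}\le6n(\alpha/n)^{5/2}\le\alpha/n.$$

For (ii) we may assume $k^*=h$. Take $C=36000$ and $k=k^*$, so that $B\ge6000m$. We use the notation of Lemma 3.3 with $b^2=\Delta^2/(N+1)$, and write $y_\ell$ for $Y_{\ell,0}$ computed from the errors. The change does not affect $r$. By (3.3) it adds $\Delta$ to $Y_{\ell,0}$ and leaves the other $Y_{\ell,j}$ unchanged. The observed $S_\ell$ therefore satisfies
$$S_\ell^2=\tilde S_\ell^2+\frac{2\Delta y_\ell}{N+1}\le2\tilde S_\ell^2,\qquad\frac{\Delta+y_\ell}{S_\ell^2}=\frac{y_\ell}{\tilde S_\ell^2}+\frac\Delta{S_\ell^2}\left(1-\frac{2y_\ell^2}{(N+1)\tilde S_\ell^2}\right). \tag{3.8}$$

Apply Lemma 3.1 with $x^2=2N/3$ on each side of $j=0$. It shows that $4y_\ell^2\le(N+1)M_\ell$ for all $\ell$, except with probability at most
$$4B\sqrt{2L}\,(3/5)^{3L/2}\le e^{-L/2}.$$
The last factor in (3.8) is then at least $1/2$. Put $W=\sum S_\ell^{-2}$, so that $\tilde W\le2W$. By Lemma 3.3, with probability at least $1-3e^{-L/2}\ge1-\alpha/n$,
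$$Z_{L,k}\ge|\Delta|\sqrt W/2-5\sqrt{2L}.$$
It remains to show that $\Delta^2W\ge600L$ with probability at least $1-\beta$.

Let $F$ be the spectral measure of $\zeta$. Let $Q$ be the real part of the transfer function of the interpolation error $\zeta_0-E(\zeta_0\mid\zeta_j,1\le|j|\le m)$. Then $Q$ is a cosine polynomial of degree at most $m$ with constant term 1, and $\int Q^2dF\le\tau_m^2$. Put
$$\|Q\|=\int_0^\pi|Q|\ge\pi,\qquad c_\ell=\inf_{J_\ell}|Q|.$$
On $I_\ell$ we have $|Q|\le c_\ell+\int_{J_\ell\cap[0,\pi]}|Q'|$. Bernstein's inequality in $L^1$ ([15], Chapter X) states that $\|Q'\|\le m\|Q\|$. Hence
$$\|Q\|\le\frac\pi B\sum_\ell c_\ell+\frac{3\pi m}B\|Q\|,\qquad\text{so}\qquad\sum_\ell c_\ell\ge\frac{B\|Q\|}{2\pi}\ge\frac B2.$$
Bounding each Fourier coefficient gives $\max|Q|\le(2m+1)\|Q\|/\pi$. The nonrandom weights $w_\ell=c_\ell/\sum_jc_j$ thus satisfy
$$w_\ell\le2c_\ell/B,\qquad w_\ell\le6m/B\le10^{-3}.$$

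By the Cauchy–Schwarz inequality and (3.8),
$$\frac1W\le\sum_\ell w_\ell^2S_\ell^2\le2\Xi+\frac{\Delta^2}{1500L},\qquad\text{where }\Xi=r^2+\sum_\ell w_\ell^2M_\ell.$$
By (3.4), $EM_\ell\le2B^2F(J_\ell)+2s^2n^481^{-L}$. Also $Er^2\le ns^2e^{-2L}$ and $\sum c_\ell^2F(J_\ell)\le3\tau_m^2$. Therefore
$$E\Xi\le24(\tau_m^2+e^{-L}s^2).$$
By Markov's inequality and (1.3), $\Xi\le24\Delta^2/(C^2L)$ with probability at least $1-\beta$. On this event $\Delta^2W\ge600L$. $\square$

*Proof of Theorem 1.2.* Under $H_0$ the variables $T(a+jv;u,v)$, $0\le j\le N$, are shifts of one linear form in the increments. So they are centered, stationary and Gaussian. The function $q_N$ decreases continuously from 1 to 0 on $[1,\infty]$, and Lemma 3.1 gives $P\{q_N(R)\le p\}\le p$. The weights in (A) add up to at most $\sum_mm/n\le1/3$. Those in (B) add up to at most $2/(5\log2)<2/3$. This proves (i).

For $x\ge1$, $q_N(x)=x(1+(x^2-1)/(N+1))^{-(N+1)/2}$ is nonincreasing in $N$. Hence, for integers $1\le d\le N$ and for $A\ge1$,
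$$q_N(A\sqrt{d+1})\le\sqrt{d+1}\,A^{-d}\le(2/A)^d. \tag{3.9}$$

For (ii) assume $k^*=h$. Let $k$ be the largest multiple of $\lceil m/2\rceil$ not exceeding $k^*$. Then $(k-m;m,2m)$ belongs to (A), and $n/(12m)\le N\le n/m$. The CUSUM in the numerator has mean at least $m|\Delta|/4$ in absolute value. The CUSUMs in the denominator have mean zero. All of them have variance $V(m)/4$.

With probability at least $1-\beta$, both the denominator and the absolute value of the noise in the numerator are at most $(V(m)/(2\beta))^{1/2}$. So for $x\ge1$,
$$P\{R>x\}\ge1-\beta\qquad\text{if }|\Delta|>6x\,m^{-1}(V(m)/\beta)^{1/2}. \tag{3.10}$$
Take $d=\lfloor1+\log N\rfloor$, $A=576e^2/\alpha$ and $x=A\sqrt{d+1}$. By (3.9),
$$q_N(x)\le\frac\alpha{288N^2}\le\frac\alpha2\Big(\frac mn\Big)^2.$$
Since $x\le2A\sqrt{\log(n/m)}$, (ii) follows. This part of the proof used only second moments. $\square$

*Proof of Theorem 1.3.* With $\gamma=(\sum|a_i|)^2$ we have
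$$\operatorname{Var}\Big(\sum c_j\epsilon_j\Big)\le\gamma\sum c_j^2. \tag{3.11}$$
Passing to subsequences and reversing the sample if necessary, we may assume $k^*=h$. We may also assume that $n/h$ is bounded, or $h$ is bounded, or $\min(h,n/h)\to\infty$. In the first case the proof of Theorem 1.2(ii) applies for every $\alpha$ and $\beta$, with $m$ of order $n$ and $V(m)\le2\gamma m$.

In the other two cases we use (B). If $h\le\sqrt n$, take the smallest $i\ge3$ with $u=\lfloor e^{t_i}\rfloor\ge h$. Otherwise take the largest $i$ with $u=\lfloor ne^{-t_i}\rfloor\ge h$. Then $u/v\to0$. The denominator of $R(0;u,v)$ is unaffected by the change, and its numerator is at least
$$|\Delta|h(1-u/v)-O_P(\sqrt u).$$
If $h$ is bounded, so are $i$ and $u$, while $|\Delta|\to\infty$. Thus $R\to\infty$ in probability, and $q_N(R)\le2/R$ gives the result.

Let $\min(h,n/h)\to\infty$. Since $t_{i+1}-t_i\to0$, we have $u/h\to1$ and $\log i\sim\Lambda_n$. Also $N\sim\sqrt{n/h}$, so $\Lambda_n/N\to0$. Each CUSUM in the denominator has variance $\sigma^2h(1+o(1))$. By (3.11), their covariance matrix $\Gamma$ has norm at most $\gamma u$. Their sum of squares is a quadratic form in the innovations, with variance at most $(E\xi_0^4+1)\operatorname{tr}\Gamma^2=O(Nu^2)$. So the denominator is $\sigma\sqrt h(1+o_P(1))$.

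It follows that $R\ge x_n=(1+\eta/2)\sqrt{2\Lambda_n}$ with probability tending to 1. Finally,
$$\log\{10\,i\log^2i\cdot q_N(x_n)\}=\big(1-(1+\eta/2)^2+o(1)\big)\Lambda_n\to-\infty.\qquad\square$$

*Proof of Theorem 1.4.* Let $\bar\mu$ be the average of the $\mu_t$, and put
$$r_j=\frac1n\Big|\sum_{t=1}^n(\mu_t-\bar\mu)e^{2\pi\mathrm ijt/n}\Big|^2,\qquad0\le j<n.$$
Then $r_0=0$ and $r_j=r_{n-j}$. For $1\le j\le n/2$,
$$r_j\le\frac{\Delta^2}{n\sin^2(\pi j/n)}\le\frac{n\Delta^2}{4j^2}.$$
Let $P_0$ be the normal law with constant mean $\bar\mu$ and the circulant covariance with eigenvalues $1+r_j$. Its errors extend to a periodic stationary sequence, so $P_0$ is a null model. In the Fourier basis, the Kullback–Leibler divergence of the alternative from $P_0$ is
$$\frac12\sum_j\Big(\log(1+r_j)+\frac1{1+r_j}-1+\frac{r_j}{1+r_j}\Big)\le\int_0^\infty\log\Big(1+\frac{n\Delta^2}{4t^2}\Big)dt=\frac\pi2\sqrt n\,|\Delta|.$$
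If a test has level $\alpha$ under $P_0$ and power $p$, the data processing inequality shows that this divergence is at least $p\log(1/\alpha)-\log2$. This proves (i).

For (ii) let $d=\lceil\log(1/\alpha)\rceil$, and let $m$ be the largest power of 2 not exceeding $\delta n/(12d)$. The triple used in (3.10) has $N\ge d$ and weight at least $\delta^2/(24d)^2$. With $A=2304e^3/\delta^2$ and $x=A\sqrt{d+1}$, (3.9) gives
$$q_N(x)\le\frac{e^{-3d}\delta^2}{1152}\le\frac\alpha2\Big(\frac mn\Big)^2.$$
Since $V(m)=2m$, the condition in (3.10) holds once $\sqrt n|\Delta|\ge C(\delta,\beta)\,d$. $\square$

*Proof of Theorem 2.1.* Under $H_0$, let $Y_j=T(a+jv;u,v)$ and $Y=(Y_1,\dots,Y_N)$. These are linear forms in the $\xi_i$. Write $\|\cdot\|$ for the $\ell^2$ norm of the coefficients of such a form. Their coefficient sequences are shifts of one sequence, which we may assume is nonzero, so they are linearly independent. Define $\Gamma$ and $\psi$ as in Lemma 3.1 for the same forms with standard normal innovations. Then (3.1) holds, and
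$$\psi(\theta)=\min_{c\in\mathbb R^N}\big\{\theta\|Y_0-c'Y\|^2+|c|^2\big\}.$$

We first prove
$$E\exp(-\kappa^2\theta|Y|^2/2)\le\det(I+\theta\Gamma)^{-1/2}, \tag{3.12}$$
by a method of Ball [2] and Rudelson and Vershynin [11]. The geometric Brascamp–Lieb inequality [2] states the following. If unit vectors $u_i\in\mathbb R^N$ and numbers $\gamma_i>0$ satisfy $\sum\gamma_iu_iu_i'=I$, then for nonnegative $f_i$,
$$\int\prod_if_i(u_i'y)^{\gamma_i}dy\le\prod_i\Big(\int f_i\Big)^{\gamma_i}.$$
Write $\sqrt\theta\,Y=\sum b_i\xi_i$. By truncation it suffices to treat finitely many nonzero $b_i$. Put $\Omega=I+\sum b_ib_i'$. By the Fourier formula for the normal density and a change of variables, the left side of (3.12) is at most
$$(2\pi)^{-N/2}\det\Omega^{-1/2}\int e^{-|\Omega^{-1/2}y|^2/2}\prod_i|\varphi(\kappa b_i'\Omega^{-1/2}y)|\,dy.$$
Write the vectors $\Omega^{-1/2}b_i$ and the columns of $\Omega^{-1/2}$ in the form $\sqrt{\gamma_i}\,u_i$. Then $\sum\gamma_iu_iu_i'=I$, so $\gamma_i\le1$ and $\sum\gamma_i=N$. The corresponding functions are $f_i(t)=|\varphi(\kappa\sqrt{\gamma_i}\,t)|^{1/\gamma_i}$ and $f_i(t)=e^{-t^2/2}$. By (2.1), each has integral at most $\sqrt{2\pi}$. This proves (3.12).

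Choose $\theta$ with $\psi(\theta)=x^2/(4\kappa^2N)$, and let $c$ attain the minimum above. The variable $U=(Y_0-c'Y)/\|Y_0-c'Y\|$ satisfies $Ee^{tU}\le e^{t^2/2}$, and hence $Ee^{U^2/4}\le\sqrt2$. By the Cauchy–Schwarz inequality,
$$Y_0^2\le\psi(\theta)\big(|Y|^2+U^2/\theta\big).$$
Thus $R>x$ implies $U^2>2\kappa^2\theta|Y|^2$. Using the Cauchy–Schwarz inequality again, with (3.12) and (3.1),
$$P\{R>x\}\le E\exp(U^2/8-\kappa^2\theta|Y|^2/4)\le2^{1/4}(1+\psi(\theta))^{-N/4}.$$
So $P\{R>x\}\le q_N^*(x)$. The proof of Theorem 1.2 now applies with a larger $A$, after (3.9) is replaced with $q_N^*(A\sqrt{d+1})\le(4\kappa/A)^{d/2}$. $\square$
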